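# Approximating Gauge Invariants with Gauge Equivariant Bilinear Networks of Minimum Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gauge equivariant bilinear network GEBLNet was introduced to learn Chern numbers of multiband insulators, and its universality was established with unrestricted width. We ask how many channels it needs when depth and weights are unrestricted. For $r$ Wilson loops in $\mathrm U(N)$ per site, a smooth bounded monotone nonconstant gate and no trace normalization, the minimum width for universal approximation in $L^p$ is exactly $\lfloor r/2\rfloor+1$, whatever the number $N$ of bands. For uniform approximation it is exactly one in two dimensions and exactly four in four dimensions. With the ReLU gate and trace normalization used in practice, it is two for uniform approximation in two dimensions and four for $L^p$ approximation in four dimensions. We also construct a network with two channels and logarithmic depth that predicts the Chern number of Haar random links on a two-dimensional grid with arbitrarily high accuracy, for any number of bands. The results concern expressivity, not training.

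## 1 Introduction

The occupied states of an insulator with $N$ filled bands are fixed only up to a $\mathrm U(N)$ rotation at each momentum. Topological invariants do not depend on these rotations, and gauge equivariant networks build this property into every layer. Huang et al. [1] used such a network, GEBLNet, to learn Chern numbers. Their baseline has layers of 32, 16 and 8 matrix-valued channels. On a $5\times5$ grid it reaches an accuracy of 91.7% for seven bands and 52.5% for eight.

They support the architecture with a universal approximation theorem for functions of one Wilson loop. Its proof forms the traces of many powers side by side and lets the width grow without bound. It leaves out the normalization layer, the ReLU gate used in the experiments, and the six noncommuting loops present in four dimensions.

This suggests that more bands might require more channels. We show that, as far as expressivity is concerned, they do not. The necessary width is governed by the number $r$ of loops per site.

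Our contributions are the following.

- We prove that a network with at most $r/2$ channels in its first layer is not universal, whatever its gate and later layers.
- For smooth sigmoidal gates without normalization, we match this bound in $L^p$ for every $r$. We also match it in the uniform norm in two and four dimensions. In particular, **one channel approximates every continuous class function on $\mathrm U(N)$ uniformly**.
- We prove universality for the ReLU gate, with or without trace normalization, using at most one more channel. With normalization, the extra channel is necessary for uniform approximation in two dimensions.
- For Haar random links on a two-dimensional grid with $V$ sites, we construct a network of width two and depth $O(\log(NV/\delta))$ that predicts the Chern number with probability at least $1-\delta$.

We give no bounds on the size of the weights and make no claim that gradient descent finds them.

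## 2 Literature Review

The bilinear, activation and trace layers of GEBLNet come from Favoni et al. [2]. The closest earlier result is the theorem of [1] described above. It is stated for compact Lie groups, while we consider only $\mathrm U(N)$. We know of no earlier minimum width theorem for this architecture.

For ordinary networks, minimum width is well studied. With ReLU, scalar functions of $d$ variables need exactly $d+1$ neurons [3, 4], and vector-valued targets lead to topological obstructions [5]. Kidger and Lyons [6] treat general activations. These constructions manipulate individual coordinates, which an equivariant layer cannot do. In the presence of symmetry, Li, Lin and Shen [7] prove $L^p$ approximation by flows for transitive permutation groups. Agrachev and Letrouit [8] show that generic equivariant vector fields interpolate finite data. Pacini et al. [9] study deep equivariant networks with variable channel multiplicities. In our setting the group is continuous, the layers are prescribed, and the only nonlinearity besides matrix multiplication is a scalar gate.

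We borrow several ideas. Passing data through a linearized activation follows [6], and quantizing an input to make room for further information follows [4]. Generating vector fields from shears goes back to Andersén and Lempert [10], and Lie brackets of polynomial fields were applied to deep learning in [11]. Computing with a register that already holds data is the idea of Ben-Or and Cleve [12]. The matrix iterations in Section 6 are standard [13].

## 3 Gauge Invariants of Multiband Systems

At each site of a $D$-dimensional periodic grid there are $r=\binom D2$ elementary Wilson loops,
$$W=(W_1,\dots,W_r)\in M:=\mathrm U(N)^r .$$
Thus $r=1$ for $D=2$ and $r=6$ for $D=4$. We allow any $r\ge1$. A gauge transformation conjugates all $W_j$ by the same unitary, and a function is *invariant* if this leaves it unchanged. We give $M$ its Haar measure $\mu$. This is the law of $W$ when the links are independent and Haar distributed, as in the general dataset of [1].

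We write $\mathcal H$ for the Hermitian $N\times N$ matrices, $\tau=\frac1N\operatorname{Tr}$, and $X=\operatorname{Re}X+i\operatorname{Im}X$ with both parts in $\mathcal H$. Scalars are identified with multiples of the identity. We use one classical fact [14]: two tuples of Hermitian matrices are simultaneously unitarily conjugate if and only if all words in them have the same traces. By the Stone–Weierstrass theorem, polynomials in these traces approximate continuous invariants uniformly on compact sets.

## 4 Network Architecture

### 4.1 Layers

A *channel* is a complex $N\times N$ matrix. A *block* consists of the following layers [1].

**GEBL.** Each output channel is an arbitrary noncommutative complex polynomial of degree at most two in the input channels and their adjoints.

**GEAct.** Each channel is mapped by $X\mapsto\sigma(\operatorname{Re}\operatorname{Tr}X)\,X$ for a fixed gate $\sigma:\mathbb R\to\mathbb R$.

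**TrNorm.** All channels are divided by $|\operatorname{mean}_\gamma\operatorname{Tr}X^\gamma|$. This layer is present either in every block or in none. If it is present, we admit only networks in which no denominator vanishes on $M$.

A GEBLNet applies one or more blocks to $W$. Its output $f(W)$ is a real affine function of the real and imaginary parts of the traces of the final channels. The prediction for a grid is the sum of $f$ over the sites. The *width* is the largest number of output channels of a GEBL layer.

**Definition 1.** For $1\le p<\infty$, let $w_p$ be the least $w$ such that networks of width at most $w$ and arbitrary depth are dense in the real invariant functions in $L^p(\mu)$. Define $w_\infty$ in the same way for uniform approximation of continuous invariants. A gate is *sigmoidal* if it is $C^1$, bounded, non-decreasing and nonconstant.

### 4.2 Register programs

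A channel holds two Hermitian matrices, which we call *registers*. A *quadratic step* replaces the registers by self-adjoint noncommutative polynomials of degree at most two in them. Quadratic steps on an even number of registers are exactly the GEBL layers. A *trace step* is a map
$$x_i\mapsto x_i+\lambda\,\tau(x_j),\qquad i\ne j,\quad \lambda\in\mathbb R .$$

**Definition 2.** A *program on $s\ge2$ registers* begins with a quadratic step from $(\operatorname{Re}W_j,\operatorname{Im}W_j)_j$ to $\mathcal H^s$. It continues with finitely many quadratic and trace steps on $\mathcal H^s$, and outputs $\tau$ of one register.

## 5 Minimum Width of the Model

The following theorems hold for every $N\ge1$ and $1\le p<\infty$.

**Theorem 1 (Lower bound).** *For any Borel gate, with or without TrNorm, the networks whose first layer has at most $r/2$ channels are not dense in the invariant functions in $L^p(\mu)$. Hence $w_\infty\ge w_p\ge\lfloor r/2\rfloor+1$.*

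**Theorem 2 (Sigmoidal gates).** *For a sigmoidal gate without TrNorm, $w_p=\lfloor r/2\rfloor+1$. If $r=1$ or $r\ge4$, then $w_\infty\le\lceil 2r/3\rceil$. In particular, $w_\infty=1$ for $D=2$ and $w_\infty=4$ for $D=4$.*

**Theorem 3 (ReLU gate).** *For $\sigma=\mathrm{ReLU}$, with or without TrNorm, $w_p\le\lceil r/2\rceil+1$, with equality for even $r$. If $r=1$ or $r\ge4$, then $w_\infty\le\lceil2r/3\rceil+1$. With TrNorm and $r=1$, we have $w_\infty=2$.*

| Architecture | $D=2$, $L^p$ | $D=2$, uniform | $D=4$, $L^p$ | $D=4$, uniform |
|---|---|---|---|---|
| Sigmoidal, no TrNorm | 1 | 1 | 4 | 4 |
| ReLU with TrNorm | 1 or 2 | 2 | 4 | 4 or 5 |

*Table 1: Minimum widths in the dimensions studied in [1]. We do not settle the two entries with two values, nor the exact value of $w_\infty$ for $D\ge6$.*

The upper bounds follow from two propositions.

**Proposition 4.** *The output of a program with $s$ registers and $T$ steps is a uniform limit on $M$ of networks of width $w$ with at most $4wT$ blocks, in each of these cases:*

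*(a) $\sigma$ is sigmoidal, TrNorm is absent, and $s\le2w$;*

*(b) $\sigma=\mathrm{ReLU}$, TrNorm is present or absent, and $s\le2w-1$.*

**Proposition 5.** *Programs on $r+1$ registers are dense in the invariant functions in $L^p(\mu)$. If $r=1$ or $r\ge4$, programs on $2\lceil2r/3\rceil$ registers are uniformly dense in the continuous invariants.*

*Sketch of the proofs.* A first layer that is too narrow maps the closed manifold $M$ into a vector space of the same dimension. Its Jacobian is then orthogonal to everything computed afterwards, and all such Jacobians lie in one finite-dimensional space. This gives Theorem 1.

For the upper bounds, one free register suffices to compute any continuous invariant of the others. In $L^p$ we free a register by quantization. For uniform approximation we pack three loops into two channels by polar decomposition, and then hide one further register in a direction normal to the data. With a single channel no register can be freed. Instead, we move the eigenvalues of $W$ slightly off the unit circle, by an amount proportional to the target, and read off the displacement.

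Complete proofs are in Appendices A–D. Theorems 2 and 3 follow from Theorem 1 and the two propositions, except for the last lower bound in Theorem 3, which is proved in Appendix D.

## 6 Chern Numbers with Two Channels

Consider a two-dimensional periodic grid with $V$ sites and both sides of length at least two. Let $W_k$ be the loop at site $k$. The discrete Chern number [15], in the determinant form used in [1], is the integer
$$\tilde C=\frac1{2\pi}\sum_k\operatorname{Arg}\det W_k .$$
For this target we can bound the depth as well as the width.

**Theorem 6.** *Let the gate be ReLU, with or without TrNorm, or sigmoidal without TrNorm. For every $N\ge1$ and $0<\delta<1/2$, there is a network of width two with $O(\log(NV/\delta))$ blocks whose prediction rounds to $\tilde C$ with probability at least $1-\delta$, for independent Haar links. The implied constant is absolute.*

Each block has a bounded number of parameters. On a fixed grid and at fixed accuracy, the number of bands that the architecture can handle therefore grows at least exponentially with its parameter count. The proof is in Appendix E.

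## References

[1] L. Huang, O. Balabanov, H. Linander, M. Granath, D. Persson, J. E. Gerken. Learning Chern numbers of topological insulators with gauge equivariant neural networks. arXiv:2502.15376.

[2] M. Favoni, A. Ipp, D. I. Müller, D. Schuh. Lattice gauge equivariant convolutional neural networks. *Phys. Rev. Lett.* 128 (2022).

[3] B. Hanin, M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278.

[4] S. Park, C. Yun, J. Lee, J. Shin. Minimum width for universal approximation. *ICLR* 2021.

[5] B. Chu, B. Weinkove. The minimal width of neural networks and immersions of real projective space. arXiv:2610.20229.

[6] P. Kidger, T. Lyons. Universal approximation with deep narrow networks. *COLT* 2020.

[7] Q. Li, T. Lin, Z. Shen. Deep neural network approximation of invariant functions through dynamical systems. arXiv:2208.08707.

[8] A. Agrachev, C. Letrouit. Generic controllability of equivariant systems and applications to particle systems and neural networks. arXiv:2404.08289.

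[9] M. Pacini, M. Petrache, B. Lepri, S. Trivedi, R. Walters. On universality of deep equivariant networks. arXiv:2510.15814.

[10] E. Andersén, L. Lempert. On the group of holomorphic automorphisms of $\mathbb C^n$. *Invent. Math.* 110 (1992).

[11] C. Cuchiero, M. Larsson, J. Teichmann. Deep neural networks, generic universal interpolation, and controlled ODEs. *SIAM J. Math. Data Sci.* 2 (2020).

[12] M. Ben-Or, R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM J. Comput.* 21 (1992).

[13] N. J. Higham. *Functions of Matrices*. SIAM, 2008.

[14] C. Procesi. The invariant theory of $n\times n$ matrices. *Adv. Math.* 19 (1976).

[15] T. Fukui, Y. Hatsugai, H. Suzuki. Chern numbers in discretized Brillouin zone. *J. Phys. Soc. Jpn.* 74 (2005).

## A Proof of the Lower Bound

Let $\mathcal P$ be the finite-dimensional space of real invariant functions on $M$ that are polynomials of degree at most $2rN^2$ in the real and imaginary parts of the matrix entries. Fix a norm on it.

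**Lemma 7.** *For every quadratic step $q:M\to\mathcal H^r$ there is $J\in\mathcal P$ of norm one such that the signed measure $q_*(J\mu)$ is zero.*

*Proof.* Both $M$ and $\mathcal H^r$ have dimension $rN^2$. View $\mu$ as a volume form and define $J_q$ by $q^*(\mathrm{vol})=J_q\,\mu$. In a left-invariant frame, $J_q$ is a determinant of size $rN^2$ with entries of degree at most two. It is invariant, because $q$ is equivariant and conjugation preserves both volume forms. So $J_q\in\mathcal P$.

For smooth $h$ on $\mathcal H^r$, the form $h\,\mathrm{vol}$ is exact. Stokes' theorem gives
$$\int_M h(q)\,J_q\,d\mu=0. \tag{1}$$

The function $J_q$ may vanish identically, so we perturb $q$. The step $q_0(W)=(\operatorname{Re}W_j)_j$ has invertible derivative at $W_1=\dots=W_r=i$. Thus $J_{q+\epsilon q_0}$ is a polynomial in $\epsilon$ with nonzero leading coefficient $J_{q_0}$, and it is nonzero for small $\epsilon\ne0$. Along a sequence $\epsilon\to0$, its normalization converges to a unit vector $J\in\mathcal P$. Passing to the limit in (1) gives $\int h(q)J\,d\mu=0$ for all smooth $h$. ∎

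*Proof of Theorem 1.* Pad the first layer with zero registers to obtain a map $q:M\to\mathcal H^r$. The output $f$ is a Borel function of $q$, so $f_*(J\mu)=0$ for some unit $J\in\mathcal P$.

Suppose that such outputs $f_n$ converge to $F$ in $L^p$. After passing to a subsequence, the corresponding $J_n$ converge to a unit vector $J$. Then $\int\phi(F)J\,d\mu=0$ for every bounded continuous $\phi$, that is, $F_*(J\mu)=0$.

It remains to find an $F$ for which this is impossible. Choose $m=\dim\mathcal P$ points at which the evaluations form a basis of $\mathcal P^*$. They lie in distinct orbits. For sufficiently small disjoint invariant neighborhoods $B_1,\dots,B_m$ of these orbits, the averages over the $B_j$ still form a basis. Let $F=\sum_jj\,\mathbf 1_{B_j}$. If $F_*(J\mu)=0$, then $\int_{B_j}J\,d\mu=0$ for all $j$, so $J=0$.

Hence $F$ is not a limit of networks. Continuous invariants are dense in the invariant part of $L^p$, so some continuous invariant is not a limit either. ∎

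## B Simulation of Programs

We prove Proposition 4. Adding idle registers, we may assume $s=2w$ in (a) and $s=2w-1$ in (b).

For a tuple $x$ of registers, let $\tau x$ be the vector of their normalized traces. For a real square matrix $A$, put
$$T_A(x)=x+(A-1)\,\tau x .$$
This map fixes the traceless parts and multiplies $\tau x$ by $A$, so $T_AT_B=T_{AB}$. Trace steps are of this form.

The part of a block that follows GEBL has the form $\Gamma(x)_i=g_i(\tau x)\,x_i$. Suppose that the $g_i$ are $C^1$ and nonzero near $c\in\mathbb R^{2w}$. As $\epsilon\to0$, uniformly on compact sets,
$$\frac{\Gamma(c+\epsilon x)_i-\Gamma(c)_i}{\epsilon\,g_i(c)}\longrightarrow T_A(x)_i,\qquad A_{ij}=\delta_{ij}+c_i\,\partial_j\log|g_i|(c). \tag{2}$$

Real affine maps of the registers can be absorbed into the adjacent GEBL layers or into the readout. So one block simulates any quadratic step followed by $T_A$. By a linear change of registers, $A$ may be replaced by any conjugate. These limits can be composed, since the limiting maps are continuous. It therefore suffices to obtain $T_1$ and the trace steps.

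### B.1 Sigmoidal gates

Give the real and imaginary registers of a channel the base point $(t/N,\beta)$, and set $\kappa=\sigma'(t)/\sigma(t)$. The corresponding diagonal block of $A$ is
$$\begin{pmatrix}1+t\kappa&0\\ N\beta\kappa&1\end{pmatrix}.$$

We claim that there are points $t_n$ with $\kappa_n\ne0$ and $t_n\kappa_n\to0$. One of the limits $\sigma(\pm\infty)$ is nonzero. We treat $\sigma(+\infty)\ne0$, the other case being symmetric.

- If $\sigma'$ vanishes on a maximal half-line $[t_*,\infty)$, take $t_n\uparrow t_*$ with $\sigma'(t_n)\ne0$.
- Otherwise $t\sigma'(t)$ is continuous and not eventually zero. Its lower limit at $+\infty$ is zero because $\sigma$ is bounded. So it takes arbitrarily small positive values at arbitrarily large $t$.

This proves the claim. Take $\beta=\lambda/(N\kappa_n)$ in one channel and $\beta=0$ in the others. In the limit we obtain a trace step with any coefficient $\lambda$, including $\lambda=0$. One block per step suffices.

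### B.2 The ReLU gate

Take $c=(1,0,\dots,1,0)$. Without TrNorm, (2) gives $A_0=\operatorname{diag}(2,1,\dots,2,1)$. With TrNorm it gives $A_0-\frac2wcc^{\top}$, whose kernel is spanned by $c$, and the denominators stay near a nonzero constant. In both cases $A$ is not scalar and has rank at least $d=2w-1$. Each block thus distorts the traces, and we use the spare register to undo this.

A generic hyperplane $E=\ker\phi\subset\mathbb R^{2w}$ meets $\ker A$ trivially and satisfies $AE\not\subset E$. Store the $d$ program registers in $E\otimes\mathcal H$. After $T_A$, apply the projection $1-u\phi$ onto $E$, where $\phi(u)=1$. The traceless parts are unchanged, so the result is $T_B$ on $d$ registers with $B=(1-u\phi)A|_E$.

Choose $u\notin AE$. Then the resulting matrix $B_0$ is invertible. Replacing $u$ by $u+v$ with $v\in E$ gives
$$(1-v\psi_0)B_0,\qquad \psi_0=\phi AB_0^{-1}\ne0 .$$
We may also conjugate by $\mathrm{GL}(E)$. So for every nonzero covector $\psi$ on $\mathbb R^d$ there is an invertible $B_\psi$ such that one block simulates $T_B$ for every $B=(1-v\psi)B_\psi$ with $v\in\mathbb R^d$.

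Set $C_0=1$, $\psi_j=e_j^\top C_{j-1}$ and $C_j=C_{j-1}B_{\psi_j}$. With products ordered from left to right,
$$\prod_{j=1}^d(1-v_j\psi_j)B_{\psi_j}=\Big(\prod_{j=1}^d(1-v_j'e_j^\top)\Big)C_d,\qquad v_j'=C_{j-1}v_j .$$
The vectors $v_j'$ are arbitrary. By Gauss–Jordan elimination, every matrix with nonzero leading principal minors has the form in parentheses. Hence $d$ blocks simulate $T_B$ for all $B$ in a dense open set $\mathcal O\subset\mathrm{GL}_d(\mathbb R)$.

For any invertible $B$, the dense open sets $\mathcal O$ and $B\mathcal O^{-1}$ intersect, so $B\in\mathcal O\cdot\mathcal O$. Thus $2d\le4w$ blocks simulate any step. ∎

## C Proof of Universality for Programs

We prove Proposition 5. Call a map *attainable* on a compact set if it is a uniform limit there of compositions of steps.

### C.1 Flows and shears

Write $f\partial_i$ for the vector field on $\mathcal H^s$ whose only nonzero component is $f$, in register $i$. We use the bracket $[U,U']=DU'\cdot U-DU\cdot U'$. Let $\mathfrak L$ be the real Lie algebra generated by the quadratic steps, viewed as vector fields, and by the fields $\tau(x_j)\partial_i$ with $i\ne j$.

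**Lemma 8.** *The time-$t$ flow of any $U\in\mathfrak L$ is attainable on each compact set on which it exists.*

*Proof.* For a generator $U$, the map $x\mapsto x+hU(x)$ is a step, and Euler's method converges uniformly. The property passes to scalar multiples. It also passes to sums and brackets. Indeed, on compact sets the composition of the time-$h$ flows of $U$ and $U'$ is $\mathrm{id}+h(U+U')+O(h^2)$. A suitably ordered commutator of their time-$\sqrt h$ flows is $\mathrm{id}+h[U,U']+O(h^{3/2})$. Both are consistent one-step schemes for locally Lipschitz fields, so their iterates converge uniformly to the respective flows. ∎

A *trace polynomial* is a linear combination of terms $\tau(u_1)\cdots\tau(u_k)\,u_0$, where the $u_j$ are words in the registers.

**Lemma 9.** *Let $y$ be a register and $f$ a Hermitian-valued trace polynomial in the other registers. Then $f\partial_y\in\mathfrak L$. Consequently, the shear $y\mapsto y+f$ is attainable on compact sets.*

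*Proof.* Call the other registers $x_1,\dots,x_{s-1}$, and let $\mathcal I$ be the set of such $f$ with $f\partial_y\in\mathfrak L$. It contains $1$. Let $f\in\mathcal I$.

Bracketing $f\partial_y$ with $(x_ay+yx_a)\partial_y$ and with $i(x_ay-yx_a)\partial_y$ shows that $\mathcal I+i\mathcal I$ is closed under multiplication by $x_a$.

Let $f'$ be the derivative of $f$ along $\partial_1$, the translation of $x_1$ by the identity. We have
$$[\partial_1,f\partial_y]=f'\partial_y,\qquad [\tau(x_1)\partial_y,y^2\partial_y]=2\tau(x_1)y\,\partial_y,\qquad [f\partial_y,\tau(x_1)y\,\partial_y]=\tau(x_1)f\,\partial_y .$$
So $\mathcal I$ is closed under $f\mapsto f'$ and under multiplication by $\tau(x_1)$. Next,
$$U=[f\partial_y,\tau(y)\partial_1]=\tau(f)\partial_1-\tau(y)f'\partial_y,\qquad [U,x_1\partial_y]=\big(\tau(f)+\tau(x_1)f'\big)\partial_y .$$
Hence $\tau(f)\in\mathcal I$. Multiplication by the $x_a$ and application of $\tau$ generate all trace polynomials from $1$. ∎

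Lemma 9 extends to uniform limits of trace polynomials. Setting $y$ to zero before shearing, and using the fact quoted in Section 3, we obtain the following.

**Corollary 10.** *Any continuous real invariant of $s-1$ registers can be written into the remaining register, to any accuracy on a compact set.*

We will extend continuous invariants from compact invariant sets to the whole space. This is possible without increasing the supremum, by Tietze's theorem followed by averaging over $\mathrm U(N)$. Below, $F$ is a continuous invariant on $M$.

### C.2 Approximation in $L^p$

Load $r+1$ registers with
$$x_j=\operatorname{Re}W_j,\qquad y=\sum_j\operatorname{Im}W_j,$$
and put $t=\tau(y)\in[-r,r]$. Let $e^{i\theta_{ja}}$ be the eigenvalues of $W_j$. Let $\Omega$ be the invariant set on which the $2^{rN}$ sums $\sum_{j,a}\pm\sin\theta_{ja}$ are distinct. It has full measure, because the eigenangles have a density.

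On $\Omega$, each $x_j$ has simple spectrum, since two equal cosines would make two of the sums coincide. As $W_j$ commutes with $x_j$, the registers $x_1,\dots,x_r$ determine $W$ up to the signs of the $\theta_{ja}$. The number $t$ determines these signs. Thus $W\mapsto(x,t)$ is injective on $\Omega$.

Fix $\epsilon>0$ and a compact invariant $K\subset\Omega$ with $\mu(K)>1-\epsilon$. There is a continuous invariant $h$ on $\mathcal H^r\times\mathbb R$ with $|h|\le\|F\|_\infty$ and $h(x,t)=F(W)$ on $K$. Choose $\rho>0$ so that, on the image of $K$, moving $x_1$ by at most $2\rho$ in operator norm changes $h$ by less than $\epsilon$.

Let $\chi:\mathbb R\to\mathbb R$ be continuous, with $|\chi(u)-u|\le\rho$ everywhere and $\chi(u)\in\rho\mathbb Z$ outside a small neighborhood of $\rho(\mathbb Z+\frac12)$. The eigenvalues of $x_1$ have no atoms. So if this neighborhood is small enough, then $\tau(\chi(x_1))\in(\rho/N)\mathbb Z$ with probability greater than $1-\epsilon$.

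By a rescaling and a shear, replace $y$ with
$$y'=\chi(x_1)+\eta y,\qquad \eta=\frac{\rho}{4rN}.$$
Then $\|y'-x_1\|\le2\rho$. Let $\psi$ be continuous with period $\rho/N$ and $\psi(u)=u/\eta$ for $|u|\le\rho/(4N)$. On the event above, $\psi(\tau y')=t$. Therefore
$$h\big(y',x_2,\dots,x_r,\psi(\tau y')\big)$$
is within $\epsilon$ of $F$ outside a set of measure $2\epsilon$, and it is bounded by $\|F\|_\infty$ everywhere. It is a continuous invariant of the registers other than $x_1$, so Corollary 10 applies. Letting $\epsilon\to0$ proves the first assertion of Proposition 5.

### C.3 Uniform approximation for $r\ge4$

Write $|X|=(X^\dagger X)^{1/2}$. Store the first three loops in two channels,
$$X_1=W_1(2+\operatorname{Re}W_3),\qquad X_2=W_2(2+\operatorname{Im}W_3).$$
The factors in parentheses are positive definite, so polar decomposition recovers all three loops. In particular, if $u\in\mathcal H^4$ denotes the registers of $X_1$ and $X_2$, then
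$$Z(u):=(|X_1|-2)+i(|X_2|-2)=W_3 .$$

Store the other triples in the same way, and give each remaining loop its own channel. This is an injective quadratic step into $\lceil2r/3\rceil$ channels, so $F$ equals a continuous invariant $h$ of the registers. Since $r\ge4$, there is a third channel. Call its registers $y$ and $z$. We will free $y$.

Define a displacement of $u$, written as a pair of channels, by
$$v(u,y)=\Big(X_1|X_1|^{-1}\operatorname{Re}\big(Z(u)y\big),\ X_2|X_2|^{-1}\operatorname{Im}\big(Z(u)y\big)\Big).$$
On the data, for small $\epsilon$, polar decomposition gives
$$Z(u+\epsilon v)=W_3(1+\epsilon y). \tag{3}$$
On a compact neighborhood of the data, $X_1$ and $X_2$ are invertible. There $Z$ and $v$ are smooth, and $v$ is a uniform limit of noncommutative polynomials.

The map $u\mapsto u+\epsilon v$ is not a shear, so we route it through the occupied register $z$. For $j=1,\dots,4$ in turn, apply the three attainable shears
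$$u_j\mapsto u_j-\eta z,\qquad z\mapsto z+\eta\,v_j(u,y),\qquad u_j\mapsto u_j+\eta z .$$
Uniformly on the data, the result is
$$u'=u+\eta^2v(u,y)+O(\eta^3),\qquad z'=z+O(\eta).$$
By (3),
$$\hat y(u'):=\frac{Z(u')^\dagger Z(u')-1}{2\eta^2}=y+O(\eta).$$

Thus $h(u',\hat y(u'),z',\dots)$ tends to $F$ uniformly as $\eta\to0$. For fixed $\eta$, this is a continuous invariant of the registers other than $y$. Corollary 10 completes the proof.

### C.4 Uniform approximation with one channel

Let $r=1$, and load $x=\operatorname{Re}W$ and $y=\operatorname{Im}W$. Program outputs are invariant, so it suffices to consider diagonal $W$. Every field in $\mathfrak L$ is tangent to the space of pairs of real diagonal matrices. Let $\mathfrak L_0$ be the Lie algebra of restrictions to this space, on which $x$ and $y$ commute.

**Lemma 11.** *$\mathfrak L_0$ contains $g\partial_x$ and $g\partial_y$ for every real polynomial $g(x,y)$.*

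*Proof.* Lemma 9 gives $x^a\partial_y$. The identity
$$[x^ay^b\partial_y,\,y^2\partial_y]=(2-b)\,x^ay^{b+1}\partial_y \tag{4}$$
gives $x^ay^b\partial_y$ for $b\le2$. The same holds with $x$ and $y$ exchanged. Next,
$$y^3\partial_y=[y^2\partial_x,\,xy\,\partial_y]+2xy^2\partial_x,\qquad [x^ay\,\partial_y,\,y^3\partial_y]=2x^ay^3\partial_y .$$
This gives $b=3$, and (4) gives all larger $b$. ∎

Put $n=x^2+y^2-1$. The diagonal unitaries form the torus $\mathcal T=\{n=0\}$. Consider the space of normal components
$$\mathcal N=\{\,U(n)|_{\mathcal T}:U\in\mathfrak L_0\,\},\qquad U(n)=Dn\cdot U .$$
Its elements are functions on $\mathcal T$ with values in the real diagonal matrices.

**Lemma 12.** *$\mathcal N$ is an algebra. It contains $g$ and $\tau(g)$ for every real polynomial $g(x,y)$.*

*Proof.* The field $\mathcal E=\frac12(x\partial_x+y\partial_y)$ satisfies $\mathcal E(n)=1$ on $\mathcal T$. By Lemma 11, $g\mathcal E\in\mathfrak L_0$, so $g\in\mathcal N$.

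Let $U,U'\in\mathfrak L_0$. The bracket $[U,n^2\mathcal E]$ equals $2n\,U(n)\,\mathcal E$ up to terms vanishing to second order on $\mathcal T$. Hence
$$[U',[U,n^2\mathcal E]]=2\,U'(n)\,U(n)\,\mathcal E\quad\text{on }\mathcal T .$$
So $\mathcal N$ is closed under products.

The generator $\tau(x)\partial_y$ gives $\tau(x)y\in\mathcal N$. Writing $g_y$ for the partial derivative, we have
$$[g\partial_x,\tau(x)\partial_y]=\tau(g)\partial_y-\tau(x)g_y\,\partial_x ,$$
which gives $\tau(g)y-\tau(x)xg_y\in\mathcal N$. Multiply by $y$ and add $(\tau(x)y)(xg_y)\in\mathcal N$. This yields $\tau(g)y^2\in\mathcal N$. By symmetry $\tau(g)x^2\in\mathcal N$, and the sum of these two elements is $\tau(g)$. ∎

Polynomials in the functions $\tau(g)$ are uniformly dense in the continuous class functions, so we may assume that $F$ is such a polynomial. By Lemma 12, there is $U\in\mathfrak L$ with $U(n)=F$ on $\mathcal T$.

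Follow the flow of $U$ for time $\epsilon$, which is attainable by Lemma 8. Then apply the quadratic step $x\mapsto(x^2+y^2-1)/\epsilon$ and output $\tau(x)$. The result is $F+O(\epsilon)$, uniformly on $\mathcal T$. This completes the proof of Proposition 5. ∎

## D The Cost of Trace Normalization

We show that for $r=1$, networks of width one with ReLU and TrNorm are not uniformly dense.

On the input $W=e^{i\theta}$, the first GEBL layer returns a scalar $q(\theta)$, which is a trigonometric polynomial of degree at most two. The first denominator does not vanish, so $\operatorname{Re}q>0$. The block returns $q/(N|q|)$. Hence the network output is a function of
$$\phi(\theta)=\operatorname{Im}q(\theta)/\operatorname{Re}q(\theta).$$
This function is continuous. Unless it is constant, it takes each value at most four times on the circle.

Define a continuous function $F_0$ on the circle as follows. On $[0,\pi]$ it equals $\theta/\pi$. It then decreases to $1/3$ on $[\pi,\theta_1]$, moves monotonically between $1/3$ and $2/3$ six times on $S=[\theta_1,\theta_2]$, and decreases to $0$ on $[\theta_2,2\pi]$. It extends to the class function $\tau(F_0(W))$.

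Suppose that a network approximates this function with error less than $1/20$. Then points with the same value of $\phi$ have values of $F_0$ that differ by less than $1/10$.

Put $a=\phi(0)$, $b=\phi(\pi)$ and $c=\phi(\pi/2)$. Then $a\ne b$, and by symmetry we may assume $a<b$. On $[\pi,\theta_2]$ we have $F_0\ge1/3$, so $\phi$ avoids $a$ and stays above it. On $[\theta_1,2\pi]$ we have $F_0\le2/3$, so $\phi$ avoids $b$ and stays below it. Thus $\phi(S)\subset(a,b)$.

At a point of $S$ with $F_0=1/3$, the value of $\phi$ lies outside $\phi([\pi/2,\pi])$, and is therefore less than $c$. At a point of $S$ with $F_0=2/3$, it lies outside $\phi([0,\pi/2])$, and is therefore greater than $c$. So $\phi$ takes the value $c$ at least six times, a contradiction. ∎

## E Proof of Theorem 6

Put $\eta=\delta/(NV)$. Call a loop *good* if its eigenvalues and its determinant all have angular distance at least $\eta$ from $-1$. Each $W_k$ is Haar distributed, so all loops are good except with probability at most $V(N+1)\eta/\pi\le\delta$.

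We construct a program on three registers, namely a channel $X$ and a register $H$. All matrices that occur are polynomials in $W$ and $W^\dagger$, with scalar coefficients that may depend on $W$. We may therefore argue eigenvalue by eigenvalue.

**Lemma 13.** *For sufficiently small $\epsilon$, there is a sequence of $O(\log(1/(\eta\epsilon)))$ quadratic steps with the following property. Each eigenvalue $\zeta$ of $X$ with $|\zeta-e^{i\theta}|\le\eta\epsilon$ and $|\theta|\le\pi-\eta$ is turned into an eigenvalue $\theta+O(\epsilon)$ of $H$. All constants are absolute.*

*Proof.* Replace $X$ by $(1+X)/2$. The new eigenvalue has argument $\theta/2+O(\epsilon)$ and modulus $\rho\in[\eta/8,3/2]$. Now repeat the Newton–Schulz steps
$$H\mapsto X^\dagger X,\qquad X\mapsto X(3-H)/2 .$$
They preserve the argument and replace $\rho$ by $\rho'=\rho(3-\rho^2)/2$. For $\rho\le1/2$ we have $\frac{11}8\rho\le\rho'\le1$. For $1/2\le\rho\le3/2$ we have
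$$|1-\rho'|=\tfrac12(1-\rho)^2(2+\rho)\le\tfrac78|1-\rho| .$$
So $O(\log(1/(\eta\epsilon)))$ repetitions give $e^{i\theta/2}+O(\epsilon)$. Running the same procedure again gives $e^{i\theta/4}+O(\epsilon)$.

The imaginary part of this number has modulus at most $3/4$. On $[-3/4,3/4]$, the function $4\arcsin$ is within $\epsilon$ of its Taylor polynomial of degree $O(\log(1/\epsilon))$. Evaluate this polynomial at $\operatorname{Im}X$ by Horner's rule in the register $H$, using one quadratic step per coefficient. ∎

Let $W$ be good. Put $\epsilon_2=c/V$ and $\epsilon_1=c\eta\epsilon_2/N$, where $c>0$ is a small absolute constant. The program has four stages.

1. Load $X=W$ and apply Lemma 13 with $\epsilon_1$.
2. Set $X$ to zero and use a trace step to store $\vartheta=\operatorname{Tr}H$. Then $|\vartheta|\le4N$ and $e^{i\vartheta}=\det W+O(N\epsilon_1)$.
3. Set $X=1+i\vartheta2^{-k}$ and square it $k$ times, where $k=\lceil\log_2(N^2/(c\eta\epsilon_2))\rceil$. The result is $e^{i\vartheta}+O(N^22^{-k})$, which is within $\eta\epsilon_2$ of $\det W$.
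4. Apply Lemma 13 with $\epsilon_2$, divide $H$ by $2\pi$, and output $\tau(H)$.

The output is within $1/(8V)$ of $\frac1{2\pi}\operatorname{Arg}\det W$, and the program has $O(\log(NV/\delta))$ steps. By Proposition 4 with $s=3$ and $w=2$, a network with $O(\log(NV/\delta))$ blocks reproduces this output within $1/(8V)$ on all of $\mathrm U(N)$. If all loops are good, the sum over the sites differs from $\tilde C$ by at most $1/4$, and so it rounds to $\tilde C$. ∎
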